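# On the cost of nominal frequentist coverage for Bayesian credible intervals in restricted parameter spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a lower bounded parameter in a symmetric model, Marchand and Strawderman (2006) show that the $100(1-\alpha)\%$ HPD interval of a truncated noninformative prior has frequentist coverage above $\frac{1-\alpha}{1+\alpha}$. Later work reaches $1-\frac{3\alpha}{2}$ for logconcave models. We ask whether another credible interval can attain coverage $1-\alpha$, and at what cost. For unimodal location models, we show that such an interval, if its limits are nondecreasing, never forgets the constraint: for all sufficiently large observations, it leaves posterior probability less than $\alpha^2$ below its lower limit. For a normal mean and $\alpha=0.05$, it is thus at least 14% longer than the usual interval, however far the data are from the boundary. For logconcave models and $\alpha\le1/5$, we identify the exact threshold and construct an interval attaining it. We also obtain, with sharp asymptotic constants, the best minimal coverage of intervals which do return to the HPD (or equal-tails) interval, and of intervals for a doubly bounded parameter. Applications include scale parameters, variance components and exponential families.

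## 1. Introduction

For an observable $X\sim N(\theta,1)$ with $\theta\ge0$, Roe and Woodroofe [9] study the $100(1-\alpha)\%$ highest posterior density (HPD) interval of the prior $\pi_0(\theta)=1_{[0,\infty)}(\theta)$. They show that its frequentist coverage satisfies

$$C(\theta)\ge\frac{1-\alpha}{1+\alpha}\quad\text{for all }\theta\ge0. \tag{1}$$

Zhang and Woodroofe [14] treat an unknown variance. Marchand and Strawderman [6] extend (1) to truncated right Haar priors whenever there is a linear pivot with a symmetric unimodal density, and in [7] they reach asymmetric models by choosing how the posterior probability $\alpha$ is spent between the two tails. To our knowledge, the best bound available for two-sided intervals is

$$C(\theta)\ge1-\frac{3\alpha}{2}. \tag{2}$$

It is due to Marchand, Strawderman, Bosa and Lmoudden [8] for the HPD interval in symmetric logconcave location models, where it is sharp to first order. Ghashim, Marchand and Strawderman [5] obtain it without symmetry. The same constant appears in [2].

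These results bound the coverage of given procedures. We ask instead what a credible interval must look like if its coverage is never to fall below $1-\alpha$. The one-sided interval $[0,u(x)]$ has this property, but its length is unbounded. Far from the boundary, the posterior is practically $N(x,1)$ and the usual $z$ interval is practically exact in both senses. One might therefore expect that adjusting the tails near the boundary would remove the undercoverage.

It does not. Take $\alpha=0.05$ and an interval $[l(x),u(x)]$ with nondecreasing limits (numbers are rounded). Coverage near $\theta=0$ forces $l(1.645)=0$, and credibility then gives $u(1.645)=3.314$. A value of $\theta$ just above $3.314$ is missed by every $x\le1.645$, which uses up $0.0475$ of the permitted $0.05$. Only $0.0025=\alpha^2$ remains for the other side, so $l(6.12)\le3.314$. Credibility now gives $u(6.12)\le7.79$, and the argument repeats without ever weakening.

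Section 2 turns this into a theorem for unimodal models: as $x\to\infty$, the posterior probability below $l(x)$ has upper limit at most an explicit $\beta^*<\alpha^2$. Examples follow in Section 3. In Section 4, we attain $\beta^*$ in logconcave models with a two-sided credible interval of bounded length, for which (2) improves to $C(\theta)\ge1-\alpha$. Section 5 determines the least possible undercoverage in two related problems. For a normal mean and $\alpha=0.05$, it is asymptotic to $0.091/M$ if the interval must be the HPD interval for $x\ge M$, and to $0.182/m$ if $\theta\in[0,m]$.

The earlier work closest in aim is that of Severini [10] and Sweeting [11], who adjust credible sets so as to match coverage asymptotically at interior parameter values. Corollary 1 limits what such an adjustment can achieve uniformly. Coverage can also be raised by enlarging the HPD interval ([9]; see also [12]), but exact credibility is then lost. Fraser [4] discusses the miscalibration of one-sided bounds in this problem.

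## 2. Unimodal models

We consider the problems of [6] in which the pivot has the form $a_1(X)-\tau(\theta)$, with intervals based on $a_1(X)$. Writing $X$ for $a_1(X)$ and $\theta$ for $\tau(\theta)$ gives the following setting.

**Assumption 1.** We have $X=\theta+Z$ with $\theta\ge0$, where $Z$ has cdf $G=1-\bar G$ and a continuous, positive, strictly unimodal density $g$. The prior is $\pi_0$, so that $P(\theta>y\mid x)=G(x-y)/G(x)$ for $y\ge0$.

**Definition 1.** Fix $\alpha\in(0,1)$. A *credible interval* is $I(x)=[l(x),u(x)]$, with measurable $0\le l\le u\le\infty$ such that

$$G(x-l(x))-G(x-u(x))=(1-\alpha)G(x)\quad\text{for all }x. \tag{3}$$

It is *monotone* if $l$ and $u$ are nondecreasing. It is *valid* if its coverage

$$C(\theta)=P_\theta(l(X)\le\theta)-P_\theta(u(X)<\theta) \tag{4}$$

is at least $1-\alpha$ for almost every $\theta\ge0$.

Monotonicity says that a larger observation never lowers a limit. The HPD interval has this property in symmetric logconcave models ([8], Lemma 4), as does the normal confidence belt of Feldman and Cousins [3].

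Credible intervals correspond to measurable functions $b$ with $0\le b\le\alpha G$, through

$$G(x-u(x))=b(x),\qquad G(x-l(x))=b(x)+(1-\alpha)G(x). \tag{5}$$

The spending function of [7] is $b/G$, and the posterior probability below the interval is

$$\beta(x)=P(\theta<l(x)\mid x)=\alpha-b(x)/G(x).$$

**Definition 2.** For $0<s<\alpha$, let $L(s)=G^{-1}(1-\alpha+s)-G^{-1}(s)$, and let $L(\alpha)=\infty$. Starting from $x_1=G^{-1}(1-\alpha)$ and $s_1=\alpha(1-\alpha)$, set

$$x_{n+1}=x_n+L(s_n),\qquad s_{n+1}=s_n+(1-\alpha)\bar G(x_{n+1}). \tag{6}$$

Let $\theta_n=x_n-G^{-1}(s_n)$, $s^*=\lim s_n$, and

$$\beta^*=\alpha-s^*=\alpha^2-(1-\alpha)\sum_{n\ge2}\bar G(x_n).$$

The recursion is well defined. Indeed, if $s_n\le\alpha G(x_n)$, then $\theta_n>0$ and

$$s_{n+1}=G(x_{n+1}-\theta_n)-(1-\alpha)G(x_{n+1})<\alpha G(x_{n+1}).$$

In particular, $0\le\beta^*<\alpha^2$.

**Definition 3.** When $E|Z|<\infty$, let $K^*=K(s^*)$, where for $0\le s\le\alpha$

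$$K(s)=\int_{-\infty}^\infty\Big[(1-\alpha)G(z)-\min\{(G(z)-s)^+,\,1-\alpha\}\Big]dz.$$

The derivative of the integrand in $s$ is the indicator of $s<G(z)<s+1-\alpha$, so $K'=L$. We mark with a tilde the quantities attached to the reflected density $\tilde g(z)=g(-z)$. The change of variable $z\to-z$ gives $\tilde K(s)=-K(\alpha-s)$. Thus $K(\alpha/2)=0$ for symmetric $g$.

Our first lemma is the step described in the Introduction.

**Lemma 1.** *Let $I$ be a valid monotone credible interval with left-continuous limits. Then:*

(a) $b(x_1)=s_1$;

(b) *if $0<s<\alpha$, $b(x)\ge s$ and $y=x+L(s)$, then $b(y)\ge s+(1-\alpha)\bar G(y)$.*

*Proof.* Since $l$ is nondecreasing and left-continuous, $P_\theta(l(X)\le\theta)\ge c$ implies $l(\theta+G^{-1}(c))\le\theta$, for $c\in(0,1)$.

**(a)** By (4), we have $l(x_1)\le l(\theta+x_1)\le\theta$ for almost every $\theta>0$. Hence $l(x_1)=0$, and $b(x_1)=\alpha G(x_1)=s_1$.

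**(b)** Let $t=x-G^{-1}(s)$, so that $u(x)\le t$. For $\theta>t$, monotonicity of $u$ gives $P_\theta(u(X)<\theta)\ge G(x-\theta)$. By (4), for almost every such $\theta$,

$$l\big(\theta+G^{-1}(1-\alpha+G(x-\theta))\big)\le\theta.$$

As $\theta\downarrow t$, the argument of $l$ tends to $y$. Hence $l\le t$ on $(-\infty,y)$, and so $l(y)\le t$. Now (5) gives $b(y)+(1-\alpha)G(y)\ge G(y-t)=1-\alpha+s$. □

For a proper prior, it is well known that the average coverage equals the credibility. The next lemma is the version of this fact that we need for $\pi_0$.

**Lemma 2.** *For any credible interval and any $R>0$,*

$$\int_0^R\{C(\theta)-(1-\alpha)\}\,d\theta=\int_{-\infty}^\infty D_R(z)\,dz,$$

*where $|D_R|\le\min(G,\bar G)$ and*

$$D_R(z)=(1-\alpha)G(z)-\min\{(G(z)-b(z+R))^+,\,(1-\alpha)G(z+R)\}.$$

*Proof.* Write $x=z+R$. By Fubini's theorem, the identity holds with

$$D_R(z)=\int_0^Rg(x-\theta)\{1_{I(x)}(\theta)-(1-\alpha)\}\,d\theta,$$

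whose absolute value is at most $\bar G(z)$. By (3), $-D_R(z)$ equals the same integral taken over $(R,\infty)$. This gives the bound $G(z)$, and the substitution $v=G(x-\theta)$ gives the stated expression. □

We can now state the main restriction on valid intervals.

**Theorem 1.** *Under Assumption 1, every valid monotone credible interval has the following properties.*

(a) $\limsup_{x\to\infty}\beta(x)\le\beta^*<\alpha^2$.

(b) *If $E|Z|<\infty$, then $\int_0^\infty\{C(\theta)-(1-\alpha)\}\,d\theta\ge K^*$.*

(c) *If $g$ is symmetric about $0$ and $\alpha<1/2$, then*

$$\liminf_{x\to\infty}\{u(x)-l(x)\}\ge L(s^*)>G^{-1}(1-\alpha^2)+G^{-1}(1-\alpha+\alpha^2)>2G^{-1}(1-\tfrac\alpha2).$$

*If moreover $E|Z|<\infty$, then $K^*>0$, so that no monotone credible interval has coverage identically equal to $1-\alpha$.*

*Proof.* **(a)** Suppose first that $l$ and $u$ are left-continuous. Lemma 1 and induction give $b(x_n)\ge s_n$ for all $n$. Fix $s\in(0,s^*)$, and $n$ such that $s_n>s$. For each $t\in[s,s_n]$ we have $b(x_n)\ge t$, so Lemma 1(b) yields

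$$b(x_n+kL(t))\ge t\ge s,\qquad k=0,1,2,\dots \tag{7}$$

The function $L$ is not constant on any interval. Otherwise, $g(G^{-1}(t))=g(G^{-1}(1-\alpha+t))$ there. The mode would then separate the two arguments, making the left side strictly increasing in $t$ and the right side strictly decreasing.

Hence $L([s,s_n])=[L_1,L_2]$ with $0<L_1<L_2$. The intervals $[kL_1,kL_2]$ overlap consecutively once $k\ge L_1/(L_2-L_1)$, so (7) gives $b\ge s$ on a half-line. Thus $\liminf_{x\to\infty}b(x)\ge s^*$, and (a) follows from $\beta\le\alpha-b$.

In general, replacing $l$ and $u$ by their left limits changes them at countably many points, and preserves (3) and $C$. The bound on $b$ carries over to the original interval because $b(x)\ge b(x+)$.

**(b)** By the proof of (a), $\liminf_{R\to\infty}D_R(z)$ is at least the integrand of $K(s^*)$. Since $\min(G,\bar G)$ is integrable, Lemma 2 and Fatou's lemma give the result.

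**(c)** By symmetry and strict unimodality, $L$ is strictly increasing on $[\alpha/2,\alpha]$. Along any sequence $x\to\infty$ with $b(x)\to s$, we have $s\ge s^*$ and, by (5), $u(x)-l(x)\to L(s)$. The inequalities follow from $s^*>s_1>\alpha/2$. Finally, $K^*=\int_{\alpha/2}^{s^*}L(s)\,ds>0$. □

**Remark 1.** (a) Like (1), the bound $\alpha^2$ is free of $G$. It is not caused by the single point $\theta=0$, since validity is only required almost everywhere.

(b) For symmetric $g$ with a finite mean, the HPD interval has $b(x)\to\alpha/2$. Lemma 2 then gives $\int_0^R\{C(\theta)-(1-\alpha)\}\,d\theta\to0$, so its overcoverage and undercoverage cancel exactly.

(c) Recursion (6) iterates an area-preserving twist map. The shearing used in (7) and the invariant graph used in Lemma 4 are familiar devices for such maps.

## 3. Examples

In each of the following situations, $g$ satisfies Assumption 1 and is logconcave. Theorem 1 applies, and for $\alpha\le1/5$ its bounds are attained by the interval $I^*$ of Section 4.

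(a) (normal mean) Here $G=\Phi$, $g=\varphi$, and $K^*=\varphi(\Phi^{-1}(s^*))-\varphi(\Phi^{-1}(\beta^*))$. Approximate values are as follows.

| $1-\alpha$ | $\alpha^2-\beta^*$ | $\theta_1$ | usual length | $L(s^*)$ | $K^*$ |
|---|---|---|---|---|---|
| 0.90 | $3\times10^{-7}$ | 2.62 | 3.290 | 3.667 | 0.136 |
| 0.95 | $4\times10^{-10}$ | 3.31 | 3.920 | 4.477 | 0.091 |
| 0.99 | $3\times10^{-17}$ | 4.66 | 5.152 | 6.049 | 0.026 |

For $\alpha=0.05$, $I^*$ is the one-sided credible interval when $x\le1.645$. Beyond that point its function $b$ is within $10^{-9}$ of $0.0475$, so that

$$I^*(x)\approx\big[\,x-\Phi^{-1}(0.0475+0.95\,\Phi(x)),\ x+1.670\,\big].$$

For large $x$ this is about $[x-2.807,\,x+1.670]$. As $\alpha\to0$, Theorem 2 gives $\beta^*\sim\alpha^2$, and the ratio of $L(s^*)$ to the usual length tends to $(1+\sqrt2)/2$.

(b) (Laplace location) For $g(z)=e^{-|z|}/2$ and $\alpha<1/2$, we have $L(s)=-\log\{4s(\alpha-s)\}$. The ratio of lengths exceeds $1.27$ at $\alpha=0.05$, and tends to $3/2$ as $\alpha\to0$.

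(c) (scale) Let $Y=\sigma W$ with $\sigma\ge\sigma_0$, prior $1/\sigma$, and $W$ a Gamma or Weibull variable. Take $X=\log(Y/\sigma_0)$ and $\theta=\log(\sigma/\sigma_0)$. For standard exponential $W$ and $\alpha=0.05$, the lower limit for $\sigma$ of a valid monotone credible interval is eventually below $Y/5.99$. The usual equal-tails limit is $Y/3.69$.

(d) (differences and ratios) Example (a) covers a nonnegative linear combination of normal means with known covariance. Taking $Z$ to be the logarithm of a Fisher variable covers a lower bounded ratio of normal variances, and the variance components problem of Zhang and Woodroofe [13].

## 4. Logconcave models

We now show that Theorem 1 cannot be improved. Symmetry is not needed.

**Assumption 2.** Assumption 1 holds, $g$ is logconcave, and $\alpha\le1/5$.

We use the following standard consequences of logconcavity (e.g., [1]). The functions $G$ and $\bar G$ are logconcave, the tails of $g$ decay at least exponentially, and $g(z+c)/g(z)$ is nonincreasing in $z$ for $c>0$. In particular,

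$$\frac{g(x)}{g(z)}\le\frac{G(x)}{G(z)}\quad\text{for }z\le x. \tag{8}$$

Set $\kappa=\dfrac{\alpha^2}{(1-\alpha)(1-2\alpha)}$, and note that $\kappa\le5\alpha/12<s_1$.

**Lemma 3.** *Under Assumption 2, let $0<s<\alpha$, $q=G^{-1}(s)$, $r=G^{-1}(1-\alpha+s)$, $x>q$ and $y=x+L(s)$. Then*

$$\text{(i) }\ \frac{g(y)}{g(x)}\le\frac{\alpha-s}{G(x)-s};\qquad\text{(ii) }\ \frac{g(y)}{g(r)}\le\frac{\bar G(x)}{1-\alpha};\qquad\text{(iii) }\ \frac{\bar G(y)}{\bar G(x)}\le\frac{\alpha-s}{1-s}.$$

*Proof.* For (i), integrate $g(z)g(y)/g(x)\le g(z+r-q)$ over $z\in[q,x]$. For (ii), integrate $g(z)g(y)/g(r)\le g(z+x-q)$ over $z\in[q,r]$. For (iii), logconcavity of $\bar G$ gives $\bar G(y)/\bar G(x)\le\bar G(r)/\bar G(q)$. □

The next step is to find a function for which Lemma 1(b) holds with equality.

**Lemma 4.** *Under Assumption 2, there is a function $b$ on $[x_1,\infty)$ such that*

$$b(x_1)=s_1,\qquad0\le b(x')-b(x)\le\kappa\{G(x')-G(x)\}\quad\text{for }x_1\le x\le x', \tag{9}$$

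*and such that, with $y(x)=x+L(b(x))$,*

$$b(y(x))=b(x)+(1-\alpha)\bar G(y(x))\quad\text{for all }x\ge x_1. \tag{10}$$

*Proof.* Let $\mathcal B$ be the set of functions satisfying (9). It is convex. It is compact for the supremum norm, by the Arzelà–Ascoli theorem in the variable $G(x)$. Its members satisfy $b\le\alpha G$ and take values in $[s_1,s_1+\kappa\alpha]\subset(0,\alpha)$. For $b\in\mathcal B$, put $B=b+(1-\alpha)G$ and

$$(\mathcal Tb)(x)=s_1+B(y(x))-B(y(x_1)).$$

We claim that $\mathcal Tb\in\mathcal B$. The function $y$ is locally Lipschitz. With $q$ and $r$ as in Lemma 3 for $s=b(x)$, we have almost everywhere

$$y'=1+\frac{b'}{g(r)}-\frac{b'}{g(q)}. \tag{11}$$

By (8) and (9), $b'/g(q)\le\kappa/s_1<1$, so $y$ is increasing. Since $G(x)\ge1-\alpha$ and $b(x)\ge s_1$, Lemma 3(i) and (ii) give

$$\frac{d}{dx}G(y(x))\le g(y)+\kappa g(x)\frac{g(y)}{g(r)}\le\Big\{\frac{\alpha^2}{(1-\alpha)^2}+\frac{\kappa\alpha}{1-\alpha}\Big\}g(x)=\kappa g(x).$$

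The increments of $B$ lie between $0$ and those of $G$, and the claim follows.

The map $\mathcal T$ is continuous, because $L$ is uniformly continuous on $[s_1,s_1+\kappa\alpha]$ and the functions $B$ are uniformly Lipschitz. By Schauder's theorem, it has a fixed point $b$. For this $b$, the function $B(y(x))-b(x)$ is constant. Letting $x\to\infty$ shows that the constant is $1-\alpha$, which is (10). □

**Definition 4.** Let $b^*$ be a function given by Lemma 4, extended by $b^*=\alpha G$ on $(-\infty,x_1]$. Let $I^*=[l^*,u^*]$ be the corresponding credible interval, and $C^*$ its coverage.

**Theorem 2.** *Under Assumption 2, we have:*

(a) *the limits $l^*$ and $u^*$ are continuous and nondecreasing;*

(b) *$C^*(\theta)\ge1-\alpha$ for all $\theta\ge0$, with equality for $\theta=0$ and for all $\theta>\theta_1$, and with strict inequality for $0<\theta<\theta_1$;*

(c) *for $I^*$, $\beta(x)\to\beta^*\ge\alpha^2-\kappa\alpha>0$ and $u^*(x)-l^*(x)\to L(s^*)<\infty$ as $x\to\infty$;*

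(d) *$\int_0^\infty\{C^*(\theta)-(1-\alpha)\}\,d\theta=K^*>0$. Hence $I^*$ has the least total overcoverage among valid monotone credible intervals, and none of these has coverage identically equal to $1-\alpha$.*

*Proof.* **(a)** Both limits are locally Lipschitz. For $x<x_1$, we have $l^*=0$ and, by (8), $(u^*)'=1-\alpha g(x)/g(x-u^*)\ge0$. For almost every $x>x_1$, (5), (8) and (9) give

$$(u^*)'\ge1-\frac{\kappa}{s_1}>0,\qquad(l^*)'\ge1-\frac{(\kappa+1-\alpha)G(x)}{b^*(x)+(1-\alpha)G(x)}\ge1-\frac{\kappa+1-\alpha}{s_1+1-\alpha}>0. \tag{12}$$

**(b)** Let $\rho(\theta)=P_\theta(l^*(X)>\theta)$. By (12), $l^*$ maps $[x_1,\infty)$ onto $[0,\infty)$ with a Lipschitz inverse, and $\rho(l^*(y))=1-b^*(y)-(1-\alpha)G(y)$ for $y\ge x_1$. Thus $\rho$ is Lipschitz and strictly decreasing, with $\rho(0)=\alpha$. We will show that

$$b^*(x)+\rho(u^*(x))\le\alpha\ \text{ for all }x,\ \text{ with equality if and only if }x\ge x_1. \tag{13}$$

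This suffices. If the set $\{u^*<\theta\}$ is empty, as it is for $\theta=0$, then $1-C^*(\theta)=\rho(\theta)$. Otherwise, its supremum $x$ satisfies $u^*(x)=\theta$, and $1-C^*(\theta)$ is the left side of (13). Finally, $u^*(x_1)=\theta_1$.

To prove (13), let

$$y=x+L(b^*(x))=u^*(x)+G^{-1}(1-\alpha+b^*(x)).$$

The second form shows that $y$ is nondecreasing in $x$ and exceeds $x_1$. Put

$$H(x)=b^*(y)-b^*(x)-(1-\alpha)\bar G(y)=G(y-l^*(y))-G(y-u^*(x)).$$

For $\theta=u^*(x)$, we have $P_\theta(X>y)=\alpha-b^*(x)$. If $H(x)=0$, then $l^*(y)=\theta$ and (13) is an equality. If $H(x)>0$, then $l^*(y)<\theta$ and (13) is strict. By (10), $H=0$ on $[x_1,\infty)$. It remains to show that $H(x)>0$ for $x<x_1$. Write $v=\bar G(x)\in(\alpha,1)$, so that $b^*(x)=\alpha(1-v)$.

Suppose first that $v>4/15$. From $b^*(y)\ge s_1$ and Lemma 3(iii),

$$H(x)\ge\alpha(v-\alpha)-\frac{\alpha(1-\alpha)v^2}{1-\alpha+\alpha v}=\frac{\alpha(1-v)\{(1-2\alpha)v-\alpha(1-\alpha)\}}{1-\alpha+\alpha v}.$$

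This is positive, since $\alpha(1-\alpha)/(1-2\alpha)\le4/15$.

Suppose next that $v\le4/15$. From (11) and Lemma 3(i) and (ii),

$$\frac{d}{dx}G(y)\le g(y)+\alpha g(x)\frac{g(y)}{g(r)}\le\frac{\alpha g(x)}{1-\alpha}\Big(\frac{v}{1-v}+v\Big)<\alpha g(x),$$

because $\frac4{11}+\frac4{15}<\frac45$. Now $H(x)=b^*(y)+(1-\alpha)G(y)-\alpha G(x)-(1-\alpha)$, and the increments of $b^*+(1-\alpha)G$ are at most those of $G$. Hence $H$ is strictly decreasing on this range of $x$. As $H(x_1)=0$, it is positive there.

**(c)** By (6) and (10), $b^*(x_n)=s_n$ for all $n$, and $x_n\to\infty$. Since $b^*$ is nondecreasing, $b^*(x)\to s^*$. By (9), $s^*\le s_1+\kappa\alpha<\alpha$.

**(d)** The value $K^*$ follows from Lemma 2 and dominated convergence, and it is positive by (b). The remaining statements follow from Theorem 1(b). □

## 5. Coverage close to the nominal level

Define the *deficit* of an interval as the supremum of $\{1-\alpha-C(\theta)\}^+$ over the parameter space. In symmetric logconcave models, the HPD interval has deficit between $\frac\alpha2-\frac{\alpha^2}{1+\alpha}$ and $\frac\alpha2$ [8]. We now ask how small the deficit can be in two situations where it cannot vanish.

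In the first, the interval must eventually agree with the equal-tails interval $I^0$ of [7], given by

$$b^0(x)=\min\Big\{\alpha G(x),\ \frac\alpha2+\frac{1-\alpha}2\bar G(x)\Big\}.$$

For symmetric $g$, this is the HPD interval of [6]. In the second, the parameter is bounded on both sides. The lower bounds in both cases rest on the stability of Theorem 1(b) under limits.

**Lemma 5.** *Let $G$ satisfy Assumption 1, with $E|Z|<\infty$. For $k\ge1$, let $X$ have cdf $F_k(\cdot\mid\theta)$ for $0\le\theta<m_k$, where $m_k\to\infty$. Let $0\le l_k\le u_k$ be nondecreasing functions, and let $C_k$ be the coverage of $[l_k,u_k]$ under $F_k$. Suppose that, for all $x$ and all $\theta\ge0$,*

$$F_k(x\mid\theta)\to G(x-\theta),\qquad G(x-l_k(x))-G(x-u_k(x))\to(1-\alpha)G(x),$$

*and $\liminf C_k(\theta)\ge1-\alpha$. Then a subsequence of $C_k$ converges almost everywhere to a function $C$ with $\int_0^\infty\{C(\theta)-(1-\alpha)\}\,d\theta\ge K^*$.*

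*Proof.* By Helly's selection theorem, along a subsequence, $l_k\to l$ and $u_k\to u$ pointwise in $[0,\infty]$. The limit is a monotone credible interval. Let $C$ be its coverage.

Apart from countably many exceptions, a value $\theta$ is taken at most once by $l$ and at most once by $u$. For such $\theta$, let $\xi=\sup\{x:l(x)\le\theta\}\in[-\infty,\infty]$. Then $l<\theta$ to the left of $\xi$ and $l>\theta$ to its right. Hence the endpoints of the half-lines $\{l_k\le\theta\}$ tend to $\xi$, and their probabilities tend to $G(\xi-\theta)$. The same argument applies to $\{u_k<\theta\}$, so $C_k(\theta)\to C(\theta)$. The limit interval is therefore valid, and Theorem 1(b) applies. □

**Theorem 3.** *Suppose that Assumption 2 holds.*

(a) *Let $\delta_1(M)$ be the infimum of the deficit over monotone credible intervals which agree with $I^0$ on $[M,\infty)$. Then*

$$\lim_{M\to\infty}M\,\delta_1(M)=K^*-K(\alpha/2)=\int_{\alpha/2}^{s^*}L(s)\,ds.$$

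(b) *Let $\delta_2(m)$ be the infimum of the deficit over monotone $1-\alpha$ credible intervals for the uniform prior on the parameter space $[0,m]$. Then*

$$\lim_{m\to\infty}m\,\delta_2(m)=K^*+\tilde K^*=\int_{\alpha-\tilde s^*}^{s^*}L(s)\,ds.$$

*For symmetric $g$, the two limits are $K^*$ and $2K^*$.*

*Proof.* **Construction.** We treat both parts together, with $m=\infty$ in (a). Given a continuous $c:\mathbb R\to(0,\alpha)$, define $l$ and $u$ by

$$G(x-u(x))=c(x)+(1-\alpha)G(x-m),\qquad G(x-l(x))=c(x)+(1-\alpha)G(x). \tag{14}$$

The interval has credibility $1-\alpha$, provided that $l\ge0$ and $u\le m$. For finite $m$, the reflection $(x,\theta)\to(m-x,m-\theta)$ preserves the form of (14), replacing $g$ by $\tilde g$ and $c$ by $\alpha-c(m-\cdot)$.

In (a), take $N=\sqrt M$, $N'=M$, and $c=b^0$ on $[N',\infty)$. In (b), take $N=\sqrt m$, $N'=m-N$, and $c(x)=\alpha-\tilde b^*(m-x)$ on $[N',\infty)$. In both cases, take $c=b^*$ on $(-\infty,N]$, and join the two pieces so that $K(c(x))$ is linear on $[N,N']$. On that interval,

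$$c'=-\frac{\epsilon}{L(c)},\qquad\text{where }\ \epsilon=\frac{K(c(N))-K(c(N'))}{N'-N}.$$

Thus $M\epsilon$ in (a), and $m\epsilon$ in (b), tend to the stated limits. We show that, for large $N$, the interval is monotone with deficit at most $\epsilon(1+o(1))$. Below, $\gamma>0$ is a constant depending only on $g$, so that $e^{-\gamma N}=o(\epsilon)$.

**Monotonicity.** On $J=[N/2,m-N/2]$, the function $c$ stays in a fixed compact subset of $(0,\alpha)$. On $J$, the terms $\bar G(x)$ and $G(x-m)$ and their derivatives are $O(e^{-\gamma N})$, as is $c'$ outside $[N,N']$. Hence, uniformly on $J$, $x-l$ and $x-u$ are bounded and $l',u'=1+o(1)$.

On $(-\infty,N]$, we have $l=l^*$. For $x\le x_1$, $u(x)$ is the posterior quantile of order $1-\alpha$, which is nondecreasing by the monotone likelihood ratio. On $[x_1,N]$, the calculation in (12) gives $u'\ge1-\kappa/s_1-o(1)>0$. In (b), reflection handles $[N',\infty)$. The limits are therefore nondecreasing. They lie in $[0,m]$, since $l=0$ far to the left and, in (b), $u=m$ far to the right.

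**Coverage.** For $3N/4\le\theta\le m-3N/4$, there are $x<y$ in $J$, at bounded distance from $\theta$, with $u(x)=l(y)=\theta$. By (14),

$$C(\theta)=G(y-\theta)-G(x-\theta)=1-\alpha+c(y)-c(x)+O(e^{-\gamma N}).$$

On $[x,y]$ we have $c=c(x)+o(1)$, so (14) also gives $y-x=L(c(x))+o(1)$. Hence $c(x)-c(y)\le\epsilon(1+o(1))$, uniformly in $\theta$.

For $\theta<3N/4$, we have $l(N)>\theta$, so that $P_\theta(l(X)>\theta)=\rho(\theta)\le\alpha$. If $\{u<\theta\}$ is empty, there is no undercoverage. Otherwise, its supremum $x\le N$ satisfies $u(x)=\theta$. Since $b^*\ge s_1G$ and $G(x-m)/G(x)$ is nondecreasing,

$$1\le\frac{G(x-\theta)}{G(x-u^*(x))}\le1+\frac{G(N-m)}{s_1G(N)}=1+O(e^{-\gamma N}).$$

The derivative of $\log G$ is bounded away from $0$ on $(-\infty,G^{-1}(1/2)]$, so $u^*(x)-\theta=O(e^{-\gamma N})$. As $\rho$ is Lipschitz, (13) gives

$$1-C(\theta)=G(x-\theta)+\rho(\theta)\le\alpha+O(e^{-\gamma N}).$$

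In (b), reflection handles $\theta>m-3N/4$. This proves the upper bounds.

**Lower bound in (a).** Choose intervals of the required kind with deficits $\epsilon_M\le\delta_1(M)+M^{-2}$, so that $\epsilon_M\to0$. Denote their coverages by $C_M$, and let $R=M+\sqrt M$. For each $z$, we eventually have $b(z+R)=b^0(z+R)\to\alpha/2$. By Lemma 2 and dominated convergence,

$$\int_0^R\{C_M(\theta)-(1-\alpha)+\epsilon_M\}\,d\theta=K(\alpha/2)+R\epsilon_M+o(1).$$

The integrand is nonnegative. Lemma 5 and Fatou's lemma, applied along an arbitrary sequence $M\to\infty$, show that the left side has lower limit at least $K^*$.

**Lower bound in (b).** Choose intervals with deficits $\epsilon_m\le\delta_2(m)+m^{-2}$. The prior is proper, so the average coverage is $1-\alpha$ and

$$m\epsilon_m=\int_0^m\{C_m(\theta)-(1-\alpha)+\epsilon_m\}\,d\theta.$$

By Lemma 5 and Fatou's lemma, the integral over $[0,m/2]$ has lower limit at least $K^*$. By reflection, the other half has lower limit at least $\tilde K^*$. □

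The last argument requires neither an exact pivot nor a flat prior.

**Corollary 1.** *Let $\alpha<1/2$, and let $K^*_\Phi>0$ be the value of $K^*$ for the standard normal. Let $S_n$ be the sum of $n$ independent observations from a nondegenerate exponential family $e^{\eta y-\psi(\eta)}\nu(dy)$. Restrict $\eta$ to an interval $[\eta_0,\eta_1]$ in the interior of the natural parameter space, with a continuous positive prior density $p$. Then the deficits $\epsilon_n$ of any $1-\alpha$ credible intervals with limits nondecreasing in $S_n$ satisfy*

$$\liminf_{n\to\infty}\sqrt n\,\epsilon_n\ \ge\ K^*_\Phi\left\{\frac{p(\eta_0)}{\sqrt{\psi''(\eta_0)}}+\frac{p(\eta_1)}{\sqrt{\psi''(\eta_1)}}\right\}.$$

*The constant is attained for a normal mean with the uniform prior and $\alpha\le1/5$.*

*Proof.* It suffices to consider subsequences along which $\epsilon_n\to0$. Put

$$\theta=\sqrt{n\psi''(\eta_0)}\,(\eta-\eta_0),\qquad X=\frac{S_n-n\psi'(\eta_0)}{\sqrt{n\psi''(\eta_0)}}.$$

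For fixed $\theta$, convergence of moment generating functions shows that $X$ converges in law to $N(\theta,1)$. Extend the limits to all real $x$ by using the nearest support point of $X$, with ties broken to the left. This preserves monotonicity, and that support point tends to $x$.

The likelihood ratio at that point tends to $e^{\theta x-\theta^2/2}$. For large $n$ it is at most $e^{\theta(x+1)-a\theta^2}$, with $a>0$ fixed, because $\psi''$ is bounded away from $0$ on $[\eta_0,\eta_1]$. The posterior of $\theta$ therefore converges in total variation to $N(x,1)$ truncated to $[0,\infty)$. Hence Lemma 5 applies with $G=\Phi$, and by reflection it also applies at $\eta_1$.

Since the average coverage is $1-\alpha$,

$$\epsilon_n=\int_{\eta_0}^{\eta_1}\{C_n(\eta)-(1-\alpha)+\epsilon_n\}\,p(\eta)\,d\eta.$$

Split this integral at the midpoint, pass to the local parameter in each half, and apply Fatou's lemma. The last statement is Theorem 3(b), with $m=\sqrt n(\eta_1-\eta_0)$. □

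Two questions are not settled here. Our lower bounds use monotonicity, and we do not know how closely a valid credible interval with non-monotone limits can approach the usual one. Also, the pivots of [6] with a random denominator, such as the Student pivot, fall outside Assumption 1. Their coverage is an average over the estimate of scale, so Lemma 1 does not apply, and it would be of interest to know what replaces $\alpha^2$ for them.

## References

[1] Bagnoli, M. and Bergstrom, T. (2005). Log-concave probability and its applications. *Economic Theory* **26** 445–469.

[2] Duisters, K. and Schmidt-Hieber, J. (2020). On frequentist coverage of Bayesian credible sets for estimation of the mean under constraints. arXiv:2003.04406.

[3] Feldman, G. J. and Cousins, R. (1998). Unified approach to the classical statistical analysis of small signals. *Phys. Rev. D* **57** 3873–3889.

[4] Fraser, D. A. S. (2011). Is Bayes posterior just quick and dirty confidence? *Statist. Sci.* **26** 299–316.

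[5] Ghashim, E., Marchand, É. and Strawderman, W. E. (2016). On a better lower bound for the frequentist probability of coverage of Bayesian credible intervals in restricted parameter spaces. *Stat. Methodol.* **31** 43–57.

[6] Marchand, É. and Strawderman, W. E. (2006). On the behavior of Bayesian credible intervals for some restricted parameter space problems. *IMS Lecture Notes–Monograph Series* **50** 112–126.

[7] Marchand, É. and Strawderman, W. E. (2013). On Bayesian credible sets, restricted parameter spaces and frequentist coverage. *Electron. J. Stat.* **7** 1419–1431.

[8] Marchand, É., Strawderman, W. E., Bosa, K. and Lmoudden, A. (2008). On the frequentist coverage of Bayesian credible intervals for lower bounded means. *Electron. J. Stat.* **2** 1028–1042.

[9] Roe, B. and Woodroofe, M. (2000). Setting confidence belts. *Phys. Rev. D* **63** 013009.

[10] Severini, T. A. (1993). Bayesian interval estimates which are also confidence intervals. *J. Roy. Statist. Soc. Ser. B* **55** 533–540.

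[11] Sweeting, T. J. (1999). On the construction of Bayes-confidence regions. *J. Roy. Statist. Soc. Ser. B* **61** 849–861.

[12] Zhang, T. (2006). A modification for Bayesian credible intervals. *Comm. Statist. Theory Methods* **35** 1703–1711.

[13] Zhang, T. and Woodroofe, M. (2002). Credible and confidence sets for the ratio of variance components in the balanced one-way model. *Sankhyā Ser. A* **64** 545–560.

[14] Zhang, T. and Woodroofe, M. (2003). Credible and confidence sets for restricted parameter spaces. *J. Statist. Plann. Inference* **115** 479–490.
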